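# Uniform Age of Information Guarantees for Max-Weight and Whittle's Index Policies in Unreliable Broadcast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station generates one packet per client in every frame of $T$ slots and transmits over channels with independent errors and instantaneous feedback. The goal is to minimize the infinite-horizon expected weighted sum Age of Information (AoI). The guarantees of Kadota, Sinha, Uysal-Biyikoglu, Singh and Modiano for their Max-Weight and Whittle's Index policies can grow without bound with $T$. The best constant we know of for a variant of Max-Weight is $2$, and it is limited to $T=1$.

We prove that the Linear Max-Weight policy is within a factor $1.64$ of optimal for every number of clients, frame length, weights and channel reliabilities. For $T=1$ the factor is $(3+\sqrt{10})/4<1.541$. We also prove that the original Max-Weight and Whittle's Index policies are within factors $2.49$ and $2.4$ for every $T$, and that both are within a factor less than $2$ when $T=1$. All three policies are assumed to break ties once per frame.

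## I. INTRODUCTION

Age of Information measures how old the newest data held by a receiver is [2]. When many receivers share an unreliable channel, the optimal schedule solves a dynamic program whose size is exponential in their number. Simple priority rules are therefore used instead, and it is important to know how much they can lose.

Kadota et al. [1] studied this question for a network with frames of $T$ slots. They derived guarantees for a Randomized, a Max-Weight and a Whittle's Index policy. For $T=1$, the first two guarantees are at most $2$ and $4$. In general, none of the three is bounded: for one client with reliability $1/T$, they equal $T$, $2T$ and at least $9T$.

Most later work takes $T=1$. Factors $4$ and $8$ are obtained in [3] for Max-Weight and Whittle's Index policies under throughput requirements. A factor $4$ under general interference is obtained in [4]. Max-Weight with a linear Lyapunov function is no worse than the best Randomized policy, which gives a factor $2$ [5]; see also [6]. Asymptotic optimality of Whittle's Index is studied in [7], [8], with the number of channels growing in proportion to the number of clients. For error-free channels and $T=1$, the problem is closely related to data broadcast, where other algorithms achieve $9/8$ [9] and $1+\epsilon$ [10].

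In this paper, we give guarantees that hold for all unreliable networks in the infinite-horizon model of [1], provided ties are broken once per frame. Table I summarizes them. Our main result is Theorem 7, which takes Linear Max-Weight below the factor $2$ for every $T$. To the best of our knowledge, no constant below $2$ was known for any of these policies over unreliable channels, even for $T=1$.

**TABLE I.** Upper bounds on the ratio to the optimal AoI. Client $i$ has weight $\alpha_i$, reliability $p_i$ and age $h_i$, and $\hat p_i=1-(1-p_i)^T$.

| Policy | Priority | Earlier, $T=1$ | Here, $T=1$ | Here, any $T$ |
|---|---|---|---|---|
| Linear Max-Weight | $p_i\alpha_ih_i^2$ | $2$ [5] | $1.541$ | $1.64$ |
| Max-Weight | $p_i\alpha_ih_i(h_i+2)$ | $4$ [1] | $<2$ | $2.49$ |
| Whittle's Index | $p_i\alpha_ih_i(h_i+2/\hat p_i-1)$ | $8$ [3] | $<2$ | $2.4$ |
| Randomized | none | $2$ [1] | $2$ | $2$ |

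The usual drift argument uses only the fact that the scheduled client has the highest priority. We also use the past of that client: if it is older than client $j$, then it has been competing with $j$ ever since the last delivery to $j$. Lemma 5 turns this into a gap between priorities, and Lemma 4 computes the total size of the gap. The other ingredients are known. They are the age conservation laws of [4], the workload inequalities of [11], and the relaxation of [12] as solved in [1].

The model is given in Sec. II. Sec. III contains the bounds and treats the Randomized and Max-Weight policies. Sec. IV treats Whittle's Index, and Sec. V concludes.

## II. SYSTEM MODEL

A base station (BS) serves $M$ clients. At the start of each frame of $T$ slots, it creates one packet per client and discards older packets. A client is *pending* until its packet is delivered. In each slot, the BS idles or transmits to one pending client $i$. The transmission succeeds with probability $p_i\in(0,1]$, independently of the past, and the BS learns the outcome at once. Policies may be randomized and may depend on the whole past.

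### A. Age of Information Formulation

Let $d_{k,i}$ indicate a delivery to client $i$ in frame $k$. Starting from arbitrary fixed positive integers, the ages evolve as
$$h_{k+1,i}=(1-d_{k,i})h_{k,i}+1 .$$
Given weights $\alpha_i>0$, define
$$J_K^\pi=\frac1{KM}\sum_{k=1}^K\sum_{i=1}^M\alpha_ih_{k,i},\qquad J^\pi=\limsup_{K\to\infty}\mathbb E[J_K^\pi],\qquad J^*=\inf_\pi\liminf_{K\to\infty}\mathbb E[J^\pi_K].$$
Policy $\pi$ is *$\rho$-optimal* if $J^\pi\le\rho J^*$. The expected weighted sum AoI of [1] is $TJ^\pi+\frac{T}{2M}\sum_i\alpha_i$, so it satisfies the same guarantee.

We use the following normalization:
$$S=\sum_i\sqrt{\alpha_i/p_i},\qquad \mu_i=\frac{\sqrt{\alpha_i/p_i}}{S},\qquad r_i=Tp_i\mu_i,\qquad \varepsilon_i=\frac1{\hat p_i}-1,\qquad w_i=r_i\varepsilon_i,$$
$$A=\sum_i\mu_ir_i,\qquad B=\sum_i\mu_iw_i .$$
Then $\sum_i\mu_i=1$ and $\alpha_i=(S^2/T)\mu_ir_i$. Put $V^\pi=MTJ^\pi/S^2$ and $V^*=MTJ^*/S^2$.

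The outcomes in a frame can be generated from independent geometric variables $G_i$ with means $1/p_i$, where $G_i$ is the number of attempts that client $i$ needs. By memorylessness, $\theta_i:=\mathbb E[G_i\mid G_i\le T]/T=1/(p_iT)-\varepsilon_i$. Hence
$$\mu_i=w_i+r_i\theta_i . \tag{1}$$
In particular $w_i\le\mu_i$ and $B\le1$. When $T=1$, we have $\theta_i=1$.

### B. Long-Term Averages

For a quantity defined per frame or per slot, $\langle\cdot\rangle$ denotes the limit of its expected average over the frames or slots. Limits are taken along horizons $K$ that attain the limit superior of the cost, or the limit inferior when we prove lower bounds. We thin this sequence so that the finitely many averages we use converge. The normalized cost is then
$$V=\sum_i\mu_ir_i\langle h_i\rangle .$$

Let $I_t$ be the client scheduled in slot $t$, and let $\delta_{t,i}$ indicate a delivery to $i$ in that slot. If $\varphi_t$ is determined before the outcome of slot $t$, then
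$$\mathbb E[r_i\mathbf 1\{I_t=i\}\varphi_t]=T\mu_i\,\mathbb E[\delta_{t,i}\varphi_t]. \tag{2}$$

**Lemma 1 (Conservation).** *Consider a policy with $V<\infty$. Let $q_i=\langle d_i\rangle$ and $y_i=q_i/r_i$. Then:*

1. *$\mathbb E[h_{K+1,i}]=o(K)$ and $\langle d_ih_i\rangle=1$;*
2. *$q_i\le\hat p_i$, $\langle h_i\rangle\ge1/\hat p_i$ and $\sum_i\mu_iy_i\le1$;*
3. *for every set $U$ of clients, $\sum_{i\in U}q_i/p_i\le f(U):=\mathbb E\min\{T,\sum_{i\in U}G_i\}$.*

*Proof.* Omit the index $i$. Telescoping $h_k$ and $(h_k-1)^2$ gives
$$\sum_{k\le K}d_kh_k=K+h_1-h_{K+1},\qquad \sum_{k\le K}(2h_k-1)=\sum_{k\le K}d_kh_k^2+(h_{K+1}-1)^2-(h_1-1)^2. \tag{3}$$
The second identity gives $\mathbb E[h_{K+1}^2]=O(K)$, and the first then gives item 1.

Given the past, a delivery in a frame has probability at most $\hat p$. So $q\le\hat p$ and $1=\langle dh\rangle\le\hat p\langle h\rangle$.

Client $i$ uses $q_i/p_i=T\mu_iy_i$ slots per frame on average. All clients together use at most $T$ slots, and those in $U$ use at most $\min\{T,\sum_{i\in U}G_i\}$. ∎

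## III. AGE OF INFORMATION GUARANTEES

### A. Universal Lower Bound

In our units, the lower bound of [1] is $(1+A)/2$. It cannot certify a uniform factor below $2$, since it is off by a factor tending to $2$ when $M=T=1$ and $p_1\to0$. We therefore keep the variability that channel errors impose on inter-delivery times.

**Theorem 2 (Lower Bound).** *Every policy with $V<\infty$ has $y_i>0$ for all $i$, and*
$$2V\ge\sum_i\mu_i\Big(\frac1{y_i}+r_i+y_iw_i^2\Big). \tag{4}$$
*Moreover,*
$$V^*\ge\frac{1+A+B^2}{2}\qquad\text{and}\qquad V^*\ge A+B. \tag{5}$$

This is in substance the bound given by Whittle's relaxation. A direct proof is in Appendix A.

### B. Stationary Randomized Policy

*The Randomized policy $R$ selects client $i$ with probability $\mu_i$ in each slot, and idles if that client is not pending.*

**Proposition 3.** *The Randomized policy is $2$-optimal for every $T$.*

*Proof.* Deliveries to client $i$ are independent across frames, with probability $q_i=1-(1-p_i\mu_i)^T\ge r_i/(1+r_i)$. Thus $\langle h_i\rangle=1/q_i\le1+1/r_i$, and $V^R\le1+A\le2V^*$. ∎

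### C. Priority Policies

*The priority policy with offsets $c_i\ge0$ sorts the clients at the start of frame $k$ in decreasing order of $p_i\alpha_ih_{k,i}(h_{k,i}+c_i)$, breaking ties arbitrarily. In each slot of the frame, it transmits to the first pending client in this order.*

Let $\ell_i(h)=\sqrt{h(h+c_i)}$ and $e_i(h)=\ell_i(h)-h\ge0$. The function $\ell_i$ is concave and increasing, with $\ell_i(0)=0$.

Let $g_{t,i}$ be the age of client $i$ if it is pending at the start of slot $t$, and $0$ otherwise. Since $r_i^2$ is proportional to $p_i\alpha_i$, the scheduled client attains
$$X_t=\max_i r_i\ell_i(g_{t,i}),$$
and $X_t=0$ in idle slots.

We first check that the cost is finite. In every slot of frame $k$, we have $r_jh_{k,j}(1-d_{k,j})\le X_t$. By (2), (3) and $\ell_i(h)\le\ell_i(1)h$, the expected sum of $X_t$ over $K$ frames is $O(K)$. Together with (3), this gives $V<\infty$. Lemma 1 and (2) now give
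$$\langle X\rangle=1+H,\qquad H:=\sum_i\mu_i\langle d_ie_i(h_i)\rangle,\qquad r_j\langle h_j\rangle\le\langle X\rangle+r_j . \tag{6}$$

To improve the last inequality, define
$$a_{t,j}=r_{I_t}\,(g_{t,I_t}-g_{t,j})^+,$$
with $a_{t,j}=0$ in idle slots. This measures how much older the scheduled client is than client $j$. Its weighted average does not depend on the offsets.

**Lemma 4 (Pairs).** $\displaystyle\sum_j\mu_j\langle a_j\rangle=\frac12\Big(1-\sum_j\mu_j^2\Big)$.

*Proof.* Fix $i\ne j$ and follow $\max\{g_i,g_j\}$. It falls by $(g_i-g_j)^+$ at a delivery to $i$, falls by $(g_j-g_i)^+$ at a delivery to $j$, and rises by $1$ at the end of each frame.

Let $D_{ij}$ be the long-term average per frame of $\sum_t\delta_{t,i}(g_{t,i}-g_{t,j})^+$. Item 1 of Lemma 1 gives $D_{ij}+D_{ji}=1$, and clearly $D_{jj}=0$. By (2), $\langle a_j\rangle=\sum_i\mu_iD_{ij}$. The sum in the lemma therefore equals $\sum_{i<j}\mu_i\mu_j$. ∎

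When $d_{k,j}=1$, let $\tau_{k,j}\in(0,1]$ be the position of the delivery slot in the frame, divided by $T$.

**Lemma 5 (Cycles).** *Under a priority policy, every client $j$ satisfies*
$$2r_j\langle h_j\rangle+\langle a_j\rangle\le2\langle X\rangle+2r_j-r_j\big\langle d_j\tau_jh_j\,(1+e_j(h_j))\big\rangle .$$

The proof is in Appendix B. The two lemmas give the inequality on which the remaining guarantees rest.

**Theorem 6 (Upper Bound).** *Every priority policy satisfies*
$$V\le\frac34+A+\frac B4+H. \tag{7}$$
*If $T=1$, let $\Phi=r_I\,e_I(h_I)\,(1-r_Ih_I/2)$, where $I$ is the scheduled client. Then*
$$V\le\frac34+\frac{3A}4+\frac B4+\langle\Phi\rangle. \tag{8}$$

*Proof.* Multiply Lemma 5 by $\mu_j/2$, sum over $j$, and apply Lemma 4 and (6):
$$V\le\frac34+A+H+\frac14\sum_j\mu_j^2-\frac12\sum_j\mu_jr_j\big\langle d_j\tau_jh_j(1+e_j(h_j))\big\rangle. \tag{9}$$

Condition on the past at the start of a frame. Condition also on the event that the clients ahead of $j$ finish after exactly $m<T$ slots. If $p_j<1$, the expected delivery slot of $j$, given a delivery, is
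$$m+\mathbb E[G_j\mid G_j\le T-m]=\mathbb E[G_j\mid m<G_j\le T]\ge T\theta_j .$$
If $p_j=1$, it is $m+1\ge1=T\theta_j$. Hence $\langle d_j\tau_jh_j\rangle\ge\theta_j\langle d_jh_j\rangle=\theta_j$. By (1), $\mu_j/4-r_j\theta_j/2\le w_j/4$. Since $e_j\ge0$, (9) implies (7).

For $T=1$, we have $\tau_j=1$ and $\sum_j\mu_j^2=A+B$. The terms of (9) that involve $e_j$, including $H$, add up to $\sum_j\mu_j\langle d_je_j(h_j)(1-r_jh_j/2)\rangle$. By (2), this equals $\langle\Phi\rangle$. ∎

### D. Linear Max-Weight Policy

*The Linear Max-Weight policy $LMW$ is the priority policy with $c_i=0$. It serves pending clients in decreasing order of $\sqrt{\alpha_ip_i}\,h_{k,i}$.*

For $T=1$, this is the policy that [5] derives from a linear Lyapunov function, specialized to sources that always have a fresh packet.

**Theorem 7 (Performance of Linear Max-Weight).** *Linear Max-Weight is $1.64$-optimal for every network $(M,T,p_i,\alpha_i)$. If $T=1$, it is $\frac{3+\sqrt{10}}4$-optimal.*

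*Proof.* Here $e_i=0$, so $H=\Phi=0$ and $\langle X\rangle=1$.

Suppose $T=1$, and let $C=(3+\sqrt{10})/2$. Since $4C(C-3)=1$, we have $3+B\le C(1+B^2)$. By (8) and (5),
$$V^{LMW}\le\frac{3+3A+B}4\le\frac C4(1+A+B^2)\le\frac C2V^* .$$

For general $T$, we combine (7) with a second bound. Fix any policy $\pi$ whose cost $\underline V^\pi$, taken along its limit inferior, is finite. In the rest of this proof, $q_i$ and $y_i$ refer to $\pi$, while $h_i$ and $X$ refer to $LMW$.

In frame $k$, let $U_z=\{i:r_ih_{k,i}>z\}$ for $z>0$. Policy $LMW$ serves $U_z$ before all other clients. Given the past, the expected number of slots with $X_t>z$ is therefore $f(U_z)$. By item 3 of Lemma 1, the conditional expectation of the sum of $X_t$ over the frame is
$$\int_0^\infty f(U_z)\,dz\ge\sum_i\frac{q_i}{p_i}r_ih_{k,i}=T\sum_i\mu_iy_ir_ih_{k,i}.$$
Averaging gives $\sum_i\mu_iy_ir_i\langle h_i\rangle\le1$. By (6), $r_i\langle h_i\rangle\le1+r_i$. Hence
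$$V^{LMW}\le1+\sum_i\mu_i(1-y_i)^+(1+r_i). \tag{10}$$

Take $0.8$ times (7) plus $0.2$ times (10), and add $0.7\sum_i\mu_i(1-y_i)\ge0$ to the right side. This gives $V^{LMW}\le\sum_i\mu_i\Psi_i$, where, omitting the index,
$$\Psi=0.8+0.8r+0.2w+0.2(1-y)^+(1+r)+0.7(1-y).$$

We claim that $\Psi\le0.82\,(1/y+r+yw^2)$. Multiply by $y$, and put $z=yw$ and $q=yr\in[0,1]$. The claim becomes
$$y\big[0.8+0.2(1-y)^++0.7(1-y)\big]+q\big[0.2(1-y)^+-0.02\big]+\big[0.2z-0.82z^2\big]\le0.82 .$$
The third term is at most $1/82<0.013$. The sum of the first two is affine in $q$, so it suffices to check three cases:

- If $y\ge1$, the sum is at most $y(1.5-0.7y)<0.804$.
- If $y\le1$ and $q=0$, it equals $y(1.7-0.9y)<0.803$.
- If $y\le1$ and $q=1$, it equals $y(1.5-0.9y)+0.18\le0.805$.

This proves the claim. By (4), $V^{LMW}\le1.64\,\underline V^\pi$. Taking the infimum over $\pi$ completes the proof. ∎

### E. Max-Weight Policy

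*The Max-Weight policy $MW$ of [1] is the priority policy with $c_i=2$.*

Positive offsets introduce the term $H$ in (7), which we now bound.

**Lemma 8.** *If $c_i\le2/\hat p_i$ for all $i$, then $H\le\kappa\big(\sum_i\mu_ir_ic_i\big)^{1/2}$, where $\kappa=(\sqrt3-1)/\sqrt2<0.52$.*

*Proof.* By Cauchy–Schwarz,
$$\langle d_i\ell_i(h_i)\rangle\le\sqrt{\langle d_ih_i\rangle\langle d_i(h_i+c_i)\rangle}=\sqrt{1+c_iq_i}.$$
We have $c_iq_i\le2$. The function $(\sqrt{1+x}-1)/\sqrt x$ is increasing and equals $\kappa$ at $x=2$. Thus $H\le\kappa\sum_i\mu_i\sqrt{c_ir_iy_i}$. Apply Cauchy–Schwarz again, using $\sum_i\mu_iy_i\le1$. ∎

**Theorem 9 (Performance of Max-Weight).** *Max-Weight is $(\sqrt3+\frac34)$-optimal for every network, where $\sqrt3+\frac34<2.49$. If $T=1$, then $J^{MW}<2J^*$.*

*Proof.* By (5), inequality (7) implies
$$V\le\tfrac34(1+A)+\tfrac14(A+B)+H\le\tfrac74V^*+H. \tag{11}$$
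Lemma 8 gives $H\le(\sqrt3-1)\sqrt A\le(\sqrt3-1)(1+A)/2\le(\sqrt3-1)V^*$. This proves the first statement.

Let $T=1$ and $u=r_I\sqrt{h_I}\le r_Ih_I$. We have $e_i(1)=\sqrt3-1$, and $e_i(h)<1$ for all $h$. So $e_i(h)\le\frac34\sqrt h$ for all integers $h\ge1$.

If $r_Ih_I\le2$, it follows that $\Phi\le\frac34u(1-u/2)$. Otherwise $\Phi\le0$. In both cases $\Phi\le u^2/4+9/40$. By (2), $\langle u^2\rangle=A$. Using (8) and $B/4\le B^2+1/64$,
$$V^{MW}\le\tfrac34+\tfrac9{40}+\tfrac1{64}+A+B^2<1+A+B^2\le2V^*. \qquad∎$$

## IV. WHITTLE'S INDEX POLICY

*The Whittle's Index policy $WI$ of [1] is the priority policy with*
$$c_i=\frac{1+(1-p_i)^T}{1-(1-p_i)^T}=1+2\varepsilon_i .$$

These offsets are unbounded as $p_i\to0$. However, the optimal AoI also grows with $\varepsilon_i$, and Theorem 2 captures enough of this growth.

**Theorem 10 (Performance of Whittle).** *Whittle's Index is $2.4$-optimal for every network. If $T=1$, then $J^{WI}<2J^*$.*

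*Proof.* Lemma 8 gives $H\le0.52\sqrt{A+2B}\le0.26(1+A+2B)$. Also, $0.52B\le0.065+1.075B^2$. By the first inequality in (11) and by (5),
$$V^{WI}\le1.01(1+A)+0.52B+\frac{A+B}4\le1.075(1+A+B^2)+\frac{A+B}4\le2.4\,V^* .$$
The case $T=1$ is proved in Appendix C. ∎

All three priority policies have better guarantees when the channel is heavily shared.

**Corollary 11.** *Let $\eta=\min\{1,\,2(A+B)/(1+A)\}$. Then $LMW$ is $(\frac32+\frac\eta4)$-optimal, and $MW$ and $WI$ are $(\frac32+\frac\eta4+1.04\sqrt\eta)$-optimal. These factors tend to $3/2$ as $M\to\infty$ if $T$ is fixed and the ratios $\alpha_i/p_i$ stay between two positive constants.*

*Proof.* By (5), $A+B\le\eta V^*$ and $2V^*\ge1$. The first inequality in (11) gives $V\le(\frac32+\frac\eta4)V^*+H$. For $LMW$, $H=0$. For the other two policies, Lemma 8 gives $H\le\kappa\sqrt{2(A+B)}\le2\kappa\sqrt\eta\,V^*$. Finally, $A+B\le T\sum_i\mu_i^2$, which tends to $0$ under the stated conditions. ∎

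## V. CONCLUDING REMARKS

We replaced the guarantees of [1] for the Randomized, Max-Weight and Whittle's Index policies by constants that do not depend on the network. We also showed that Linear Max-Weight is $1.64$-optimal for every frame length and all channel reliabilities. These results concern the infinite horizon, with ties broken once per frame.

We do not claim that the constants are tight. In particular, we have not determined whether the original Max-Weight and Whittle's Index policies are always within a factor $2$ when $T>1$. Extending the argument to stochastic arrivals and to channels with memory is also of interest.

## APPENDIX A: PROOF OF THEOREM 2

Fix a client and omit its index. Let $\sigma^2=\varepsilon(1+\varepsilon)$, fix a real number $m\ge1+\varepsilon$, and define
$$F(h)=\big((h+\varepsilon-m)^+\big)^2 .$$
Then $F(h)\le(h-1)^2$ for $h\ge1$, and $F(1)=0$.

Suppose that $h_k=h$ and that the conditional delivery probability in frame $k$ is $\gamma\in[0,\hat p]$. The conditional expectation of $d_k[(h_k-m)^2-\sigma^2]+F(h_{k+1})-F(h_k)$ is
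$$\gamma\big[(h-m)^2-\sigma^2\big]+(1-\gamma)F(h+1)-F(h). \tag{12}$$
We show that (12) is nonnegative. It is affine in $\gamma$ and nonnegative at $\gamma=0$, so consider $\gamma=\hat p$. Put $z=h+\varepsilon-m$. Since $\hat p\varepsilon=1-\hat p$,
$$\hat p\big[(z-\varepsilon)^2-\sigma^2\big]+(1-\hat p)(z+1)^2=z^2 .$$
If $z\ge-1$, then (12) equals $z^2-(z^+)^2\ge0$. If $z<-1$, it equals $\hat p[(z-\varepsilon)^2-\sigma^2]$, which is nonnegative because $(z-\varepsilon)^2\ge(1+\varepsilon)^2$.

Sum over $k\le K$. Using $F(h_{K+1})\le(h_{K+1}-1)^2$ and (3),
$$\mathbb E\sum_{k\le K}(2h_k-1)\ge\mathbb E\sum_{k\le K}d_k(2mh_k-m^2+\sigma^2)-(h_1-1)^2 .$$
Hence $2\langle h\rangle-1\ge2m-qm^2+q\sigma^2$ for every $m\ge1+\varepsilon$. This forces $q>0$. Since $q\le\hat p$, we may take $m=1/q$, which gives
$$2\langle h\rangle\ge1/q+1+q\varepsilon^2 .$$
Multiplying by $\mu_ir_i$ and summing gives (4).

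Let $P=\sum_i\mu_i/y_i$. Cauchy–Schwarz gives $P\ge1/\sum_i\mu_iy_i\ge1$ and $\sum_i\mu_iy_iw_i^2\ge B^2/P$. Since $B\le1\le P$, we have $P+B^2/P\ge1+B^2$. This proves the first bound in (5). The second follows from $\langle h_i\rangle\ge1+\varepsilon_i$. ∎

## APPENDIX B: PROOF OF LEMMA 5

Fix a sample path, a client $j$ and a slot position $n\in\{1,\dots,T\}$. A *cycle* is a run of frames in which $h_j$ takes the values $1,\dots,L$ and whose last frame contains a delivery to $j$. Write $X(h)$ and $a(h)$ for the values of $X_t$ and $a_{t,j}$ in slot $n$ of the frame with $h_j=h$.

**Step 1: frames in which $j$ is pending at position $n$.** Suppose that $j$ is pending at position $n$ for $h=1,\dots,L'$. For these $h$, let $Y(h)$ be the maximum of $r_i\ell_i(g_i)$ in that slot over the clients with $g_i\ge h$. Client $j$ is one of them, so
$$r_j\ell_j(h)\le Y(h)\le X(h).$$

Let $2\le h\le L'$. Choose a client $i$ attaining $Y(h)$, taking the scheduled client if its age is at least $h$. Write $g_i=h+u$ with $u\ge0$. If the scheduled client has age less than $h$, then $a(h)=0$. So in either case $a(h)\le r_iu\le r_i\ell_i(u)$.

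Since $g_i\ge2$, client $i$ was pending throughout the previous frame, with age $h-1+u$. By concavity,
$$h\,Y(h-1)\ge h\,r_i\ell_i(h-1+u)\ge(h-1)\,r_i\ell_i(h+u)+r_i\ell_i(u)\ge(h-1)Y(h)+a(h).$$
Summing over $h$ gives
$$\sum_{h=2}^{L'}a(h)\le2\sum_{h=1}^{L'}Y(h)-(L'+1)Y(L').$$
Since $Y(L')\ge r_jL'+r_je_j(L')$, we obtain
$$2r_j\sum_{h=1}^{L'}h+\sum_{h=2}^{L'}a(h)\le2\sum_{h=1}^{L'}X(h)-(L'+1)\,r_je_j(L'). \tag{13}$$

**Step 2: the frame after a delivery.** Let $a^+$ be the value of $a_{t,j}$ in slot $n$ of the frame following the cycle if $j$ is pending there, and let $a^+=0$ otherwise.

If $a^+>0$, then $a^+=r_i(g_i-1)$ for a client $i$ with $g_i\ge2$. This client was pending throughout the last frame of the cycle, with age $g_i-1$. So $a^+\le X_t$ in every slot of that frame. Applying this to slot $n$ and to the slot of the delivery to $j$ gives
$$a^+\le X(L)\qquad\text{and}\qquad a^+\le r_jL+r_je_j(L). \tag{14}$$

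**Step 3: charging.** Charge each term $a_{t,j}$ at position $n$ to the cycle containing it, with one exception. If $j$ is pending with age $1$, charge the term to the preceding cycle, as its $a^+$. Let $Q$ be the total charge of a cycle.

If position $n$ is no later than the delivery slot, use (13) with $L'=L$ and the second bound in (14):
$$2r_j\sum_{h=1}^Lh+Q\le2\sum_{h=1}^LX(h)+r_jL\,(1-e_j(L)).$$

If position $n$ is after the delivery slot, use (13) with $L'=L-1$, omitting it when $L=1$. The remaining charges are $a(L)\le X(L)$ and $a^+\le X(L)$. Hence
$$2r_j\sum_{h=1}^Lh+Q\le2\sum_{h=1}^LX(h)+2r_jL .$$

A fraction $\tau$ of the positions falls in the first case, where $\tau$ is the value of $\tau_{k,j}$ in the delivery frame. Averaged over $n$, the last term is therefore $r_jL\,[2-\tau(1+e_j(L))]$.

**Step 4: summing over cycles.** An unfinished final cycle is covered by (13) alone. If the horizon ends with a delivery, we drop the nonnegative term $a^+$.

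The first cycle starts at some age $h_0\ge1$. Starting the sums of Step 1 at $h_0$ adds $(h_0-1)Y(h_0)$ to the right side, and the term $a(h_0)$ may be left uncharged. Both are bounded by constants that depend only on the network and the initial ages.

Thus, on every sample path,
$$2r_j\sum_{k\le K}h_{k,j}+\frac1T\sum_{t\le KT}a_{t,j}\le\frac2T\sum_{t\le KT}X_t+r_j\sum_{k\le K}d_{k,j}h_{k,j}\big[2-\tau_{k,j}(1+e_j(h_{k,j}))\big]+O(1).$$
Take expectations, divide by $K$, and use $\langle d_jh_j\rangle=1$. ∎

## APPENDIX C: PROOF OF THEOREM 10 FOR $T=1$

Let $b_i=r_ic_i/2=w_i+r_i/2$, and let client $j$ have the largest $b_i$. Put $x=r_Ih_I$. By the arithmetic–geometric mean inequality applied to $2x$ and $(x+2b_I)/2$,
$$r_Ie_I(h_I)=\sqrt{x(x+2b_I)}-x\le\frac{x+2b_j}4 .$$
If $x\le2$, it follows that $\Phi\le(x+2b_j)(2-x)/8\le(1+b_j)^2/8$. If $x>2$, then $\Phi\le0$. Hence $\langle\Phi\rangle\le(1+b_j)^2/8$.

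Add $\sum_i\mu_i(y_i-1)\le0$ to the right side of (4) and minimize over each $y_i>0$:
$$2V^*\ge A-1+2\sum_i\mu_i\sqrt{1+w_i^2}.$$
Together with (8), this gives
$$V^{WI}-2V^*\le-\frac14+\frac{(1+b_j)^2}8+\sum_i\mu_i\phi_i,\qquad \phi_i:=\frac{w_i-r_i}4+2-2\sqrt{1+w_i^2}. \tag{15}$$

Since $w_i\le1$, we have $2\sqrt{1+w_i^2}-2\ge0.82w_i^2$. So $\phi_i\le w_i/4-0.82w_i^2<0.02$, and the clients other than $j$ contribute at most $0.02$ to (15).

For client $j$, omit the index, and use $\mu=w+r$ and $\sqrt{1+w^2}\ge(12+5w)/13$:
$$\frac{(1+b)^2}8+\mu\phi\le\frac18+\frac{21}{52}w+\frac{29}{104}r-\frac{41}{104}w^2-\frac{67}{104}wr-\frac7{32}r^2 .$$
Put $s=w+0.7r$. Comparing coefficients, the right side is at most $\frac18+0.404s-0.394s^2<0.229$.

The right side of (15) is therefore at most $-0.25+0.229+0.02<0$. ∎
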